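# The conjugate of a maximum of Φ-convex functions on geodesic spaces: a lower bound and a curvature criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Phi_d$ be the class of functions $-\frac12d(\cdot,y)^2+c$ on a geodesic metric space. We study the formula for the $\Phi_d$-conjugate of the maximum of two $\Phi_d$-convex functions. We bound its worst-case duality gap from below in terms of the failure of Alexandrov's inequality of nonnegative curvature. On a complete geodesic space, the formula holds for all pairs if and only if the $\Phi_d$-convex functions form a convex set. If the space is also proper, this is equivalent to nonnegative cross-curvature. We also answer a question of Bednarczuk and Syga on the connectedness of level sets.

**Keywords:** abstract convexity, $\Phi$-conjugation, minimax theorems, convexlikeness, duality gap, Alexandrov spaces, cross-curvature

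## 1. Introduction

Let $\Phi$ be a class of real functions on a set $X$, stable under adding constants. A function $f:X\to\mathbb R$ is *$\Phi$-convex* if it is the pointwise supremum of $\operatorname{supp}(f):=\{\varphi\in\Phi:\varphi\le f\}$. We write $H(\Phi)$ for the set of such functions, $f\vee g$ for the pointwise maximum, and $f^*(\varphi):=\sup_X(\varphi-f)$ for the conjugate of any $f:X\to\mathbb R$. Our subject is the formula

$$(f\vee g)^*(\varphi)=\min_{0\le\lambda\le1}\big(\lambda f+(1-\lambda)g\big)^*(\varphi).\tag{1}$$

The minimum is attained by lower semicontinuity, and the inequality $\le$ always holds. Formula (1) is the minimax equality for $\lambda f(x)+(1-\lambda)g(x)-\varphi(x)$.

For convex functions and affine $\varphi$ the formula is classical (see Fitzpatrick and Simons, 2000; Boţ and Wanka, 2008). Bednarczuk and Syga (2014) considered it for convex, symmetric and jointly convexlike classes $\Phi$, and asked whether the associated level sets are connected in a natural topology. Later papers give necessary and sufficient conditions for the minimax equality for an individual function (Bednarczuk and Syga, 2018; Syga, 2018).

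Here we determine how far (1) extends as a rule valid for *all* $\Phi$-convex functions, when $\Phi$ is the quadratic class of a complete geodesic space.

**Definition 1** *For a metric space $(X,d)$ put $\varphi_y:=-\frac12d(\cdot,y)^2$ and*

$$\Phi_d:=\{\varphi_y+c:\ y\in X,\ c\in\mathbb R\}.$$

*The* duality gap $\Gamma(X)\in[0,+\infty]$ *is the infimum of all $\kappa\ge0$ such that*

$$\min_{0\le\lambda\le1}(\lambda f+(1-\lambda)g)^*(\varphi)\le(f\vee g)^*(\varphi)+\kappa\quad\text{for all }f,g\in H(\Phi_d),\ \varphi\in\Phi_d.$$

The answer involves nonnegative cross-curvature, a condition from optimal transport (Kim and McCann, 2012). For smooth bi-twisted costs on suitably convex domains, Figalli, Kim and McCann (2011) proved that it characterizes convexity of the set of cost-convex functions. Léger, Todeschi and Vialard (2024) extended the condition and this characterization to nonsmooth costs. They also showed that, for the squared distance on a geodesic space, it implies nonnegative Alexandrov curvature.

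Their condition asks for one point satisfying a whole family of inequalities, and it implies (1) by the argument of Fan (1953). Formula (1) controls only two functions at a time. Our contribution is the converse, for which we assume no smoothness, compactness, finite dimension or curvature bound.

Section 2 relates the gap to convexlikeness. Section 3 contains the lower bound, valid in every geodesic space (Theorem 1). Section 4 prepares a blow-up argument, which is used in Section 5 to characterize the complete geodesic spaces with $\Gamma(X)=0$ (Theorem 2). Examples are given in Section 6, and Section 7 deals with the question on connectedness.

## 2. Convexlikeness and cross-curvature

By a *geodesic* we mean a shortest path of constant speed, possibly zero. A space is *geodesic* if any two points are joined by a geodesic, and *proper* if its closed balls are compact.

Given a base point $o\in X$, we write

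$$|x|:=d(x,o),\qquad\langle x,y\rangle:=\tfrac12\big(|x|^2+|y|^2-d(x,y)^2\big).$$

The triangle inequality gives $|\langle x,y\rangle|\le|x||y|$. If $y$ lies on a geodesic from $o$ to $x$, then $\langle x,y\rangle=|x||y|$. The set

$$H_o:=\{f-\varphi_o:\ f\in H(\Phi_d)\}$$

consists of the real-valued suprema of functions $\langle\cdot,y\rangle+c$. It is stable under finite maxima and adding constants.

**Definition 2** *The space $X$ has* approximate nonnegative cross-curvature *if for all $o,x_0,x_1\in X$, $t\in[0,1]$ and $\varepsilon>0$ there is $x\in X$ such that*

$$\langle x,y\rangle\le(1-t)\langle x_0,y\rangle+t\langle x_1,y\rangle+\varepsilon\quad\text{for all }y\in X.\tag{2}$$

*It has* nonnegative cross-curvature *if this holds with $\varepsilon=0$.*

The case $\varepsilon=0$ is Definition 1.1 of Léger, Todeschi and Vialard (2024) for the cost $d^2$. It says that each class $H_o$ is convexlike in the sense of Fan. The first part of the next proposition adapts Section 2.6 of their paper.

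**Proposition 1** *Let $X$ be a metric space.*

(a) *$X$ has approximate nonnegative cross-curvature if and only if $H(\Phi_d)$ is convex.*

(b) *These properties hold if, for all $x_0,x_1,t$, inequality (2) with $\varepsilon=0$ is solvable for a dense set of base points $o$.*

(c) *If $X$ is proper, they are equivalent to nonnegative cross-curvature.*

**Proof** Put $\psi:=(1-t)\varphi_{x_0}+t\varphi_{x_1}$. Inequality (2) reads

$$\varphi_x-\varphi_x(o)+\psi(o)-\varepsilon\in\operatorname{supp}(\psi).$$

Thus it is solvable for all $o$ and $\varepsilon>0$ exactly when $\psi\in H(\Phi_d)$. A convex combination of two $\Phi_d$-convex functions is a supremum of functions of the form $\psi+c$. This proves (a).

Taking $y=x$ in (2) gives $|x|^2\le|x|\max\{|x_0|,|x_1|\}+\varepsilon$. Hence the solutions stay bounded when $o$ and $\varepsilon$ do, and (c) follows by compactness.

For (b), let $o_j\to o$, and let $z_j$ solve (2) at $o_j$ with $\varepsilon=0$. The functions $\varphi_{z_j}-\varphi_{z_j}(o_j)+\psi(o_j)$ belong to $\operatorname{supp}(\psi)$. Since $(z_j)$ is bounded, their values at $o$ tend to $\psi(o)$. So $\psi\in H(\Phi_d)$. □

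A bound on the gap gives a much weaker form of (2).

**Lemma 1** *Let $\Gamma(X)<\kappa$. For all $u_1,u_2\in H_o$, $x_0,x_1\in X$ and $t\in[0,1]$ there is $x\in X$ with*

$$u_i(x)<(1-t)u_i(x_0)+tu_i(x_1)+\kappa,\qquad i=1,2.$$

**Proof** After subtracting constants, we may assume that $(1-t)u_i(x_0)+tu_i(x_1)=0$ for both $i$. Every convex combination of $u_1,u_2$ is then nonpositive at $x_0$ or at $x_1$. So the right side of (1) is nonnegative for $f=u_1+\varphi_o$, $g=u_2+\varphi_o$ and $\varphi=\varphi_o$. Therefore $\inf_X(u_1\vee u_2)=-(f\vee g)^*(\varphi_o)<\kappa$. □

We shall apply Lemma 1 to truncated versions of the $c$-chords of Jeong (2025). Let $X$ be geodesic, and fix $o,x_0,x_1\in X$ and $R\ge1$. Put $L:=\max\{|x_0|,|x_1|\}$ and

$$A(y):=\frac{\langle x_0,y\rangle+\langle x_1,y\rangle}2,\qquad\sigma(y):=\frac{\langle x_1,y\rangle-\langle x_0,y\rangle}2,$$

$$F_p(x):=\sup_{|y|\le R}\big\{\langle x,y\rangle-A(y)-|\sigma(y)-p|\big\},\qquad p\in\mathbb R.\tag{3}$$

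Then $F_p\in H_o$, $|F_p-F_q|\le|p-q|$, and

$$F_p(x_0)\le-p,\qquad F_p(x_1)\le p.\tag{4}$$

Choosing $y$ with $|y|=1$ on a geodesic from $o$ to $x$, we also get

$$F_p(x)\ge|x|-L-|p|\quad\text{if }|x|\ge1.\tag{5}$$

## 3. A lower bound for the duality gap

**Theorem 1** *Let $X$ be a geodesic space and let $o$ be a midpoint of $x_0$ and $x_1$. Suppose that $x_0,x_1,z$ lie within distance $\rho$ of $o$, and that*

$$\Delta:=\tfrac12d(z,x_0)^2+\tfrac12d(z,x_1)^2-\tfrac14d(x_0,x_1)^2-d(z,o)^2>0.$$

*Then*

$$\Gamma(X)\ge2^{-14}\,\frac{\Delta^4}{\rho^6}.$$

**Proof** Both sides scale like $d^2$, so we may assume $\rho=1$. We use (3) with $R=4$. Here $L=\frac12d(x_0,x_1)\le1$, and $\delta:=-A(z)=\Delta/2$ lies in $(0,1]$. Since $d(y,x_0)^2+d(y,x_1)^2\ge2L^2$, we have $A(y)\le\frac12|y|^2$. Consequently,

$$F_p(x)\ge\tfrac12\big(|x|^2-d(x,y)^2\big)-|\sigma(y)-p|\quad\text{whenever }|y|\le4.\tag{6}$$

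Put $\varepsilon:=\delta^2/16$ and $\kappa:=\varepsilon^2/4=2^{-14}\Delta^4$, and suppose that $\Gamma(X)<\kappa$. Exchanging $x_0$ and $x_1$ if necessary, we may assume $q:=\sigma(z)\le0$. Let

$$F:=F_0\vee F_q,\qquad U:=\{x\in X:F(x)\le\varepsilon\}.$$

By (4), $F(x_1)\le0$.

Let $x\in U$. By (5), $|x|\le2$. Taking $y=z$ in the definition of $F_q$ gives $|x|\ge\delta-\varepsilon\ge15\delta/16$. Together with (6) for $p=0$ and $y=x$, this yields

$$|x|>\varepsilon,\qquad|x|^2>14\varepsilon,\qquad|\sigma(x)|>6\varepsilon.\tag{7}$$

Thus $U$ is the union of $U_-:=U\cap\{\sigma<0\}$ and $U_+:=U\cap\{\sigma>0\}$.

*Step 1. The set $U_-$ is nonempty.* Let $p:=\varepsilon/2$. By (4) and Lemma 1 with $t=1/2$, there is $x$ with $F_p(x)<\kappa$ and $F_q(x)<\kappa$. As $F_0\le F_p+p$, we have $x\in U$.

Suppose that $x\in U_+$. Then $\sigma(o)=0<p<\sigma(x)$, so a geodesic from $o$ to $x$ contains a point $y$ with $\sigma(y)=p$. Since $|\sigma(y)|\le|y|$, we have $|y|\ge p$. Now (6) and (7) give the contradiction

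$$F_p(x)\ge\tfrac12\big(|x|^2-(|x|-|y|)^2\big)\ge\tfrac12|x||y|>\kappa.$$

*Step 2. Each $x\in U_-$ is separated from $U_+$ by a function in $H_o$.* Put

$$g_x:=\sup_{|y|\le2}\big(\langle\cdot,y\rangle-\langle x,y\rangle\big).$$

Then $g_x\in H_o$, $g_x(x)=0$ and $g_x(x_1)\le6$.

Let $x'\in U_+$. A geodesic from $x$ to $x'$ contains a point $y$ with $\sigma(y)=0$, and $|y|\le4$. By (6), $d(x,x')^2\ge d(x,y)^2\ge|x|^2-2\varepsilon$. Hence

$$g_x(x')\ge\langle x',x'\rangle-\langle x,x'\rangle\ge\tfrac12|x'|^2-\varepsilon>6\varepsilon.\tag{8}$$

*Step 3. Descent in $U_-$.* Let $G:=\langle\cdot,x_0\rangle$, so that $G(x_1)=-L^2\le0$. For $x\in U_-$, the choice $y=x$ in (3) gives $\varepsilon\ge F_0(x)\ge|x|^2-G(x)$. Thus $G>\varepsilon$ on $U_-$.

Fix $x\in U_-$ and put

$$f_x:=(F-\varepsilon)\vee(G-G(x))\in H_o.$$

Then $f_x(x)=0$ and $f_x(x_1)\le-\varepsilon$. Apply Lemma 1 to the functions $f_x,g_x$ and the points $x,x_1$, with $t=\varepsilon/2$. We obtain $x'$ such that

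$$f_x(x')<-\varepsilon^2/2+\kappa=-\kappa,\qquad g_x(x')<3\varepsilon+\kappa<6\varepsilon.$$

The first inequality gives $x'\in U$ and $G(x')<G(x)-\kappa$. The second, together with (8), gives $x'\in U_-$. By Step 1 we can start this procedure and repeat it indefinitely, which contradicts the positivity of $G$ on $U_-$. □

A geodesic space has *nonnegative curvature* in the sense of Alexandrov if $\tau\mapsto d(z,\gamma(\tau))^2-\tau^2$ is concave for every point $z$ and every unit-speed geodesic $\gamma$.

**Corollary 1** *A geodesic space with $\Gamma(X)=0$ has nonnegative curvature. A real normed space whose norm does not come from an inner product has $\Gamma(X)=+\infty$.*

**Proof** If $\Gamma(X)=0$, then $\Delta\le0$ for all configurations. This is midpoint concavity of the continuous functions above.

In a normed space, the inequality $\|z+x\|^2+\|z-x\|^2\le2\|z\|^2+2\|x\|^2$ for all $x,z$ implies its reverse, by applying it to $z+x$ and $z-x$. So if the parallelogram law fails, some configuration has $\Delta>0$. Dilating it by $s$ multiplies $\Delta^4/\rho^6$ by $s^2$. □

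## 4. Blow-up at a base point

In this section $X$ is a complete geodesic space of nonnegative curvature. We use three facts from Alexander, Kapovitch and Petrunin (2024). None of them requires local compactness.

**(F1)** *Comparison.* For geodesics $\gamma,\eta$ issuing from $o$, the ratio $d(\gamma(\tau),\eta(\tau))/\tau$ is nonincreasing. Angles between nonconstant geodesics exist and are at least the Euclidean comparison angles. Adjacent angles add up to $\pi$.

The limit of this ratio as $\tau\downarrow0$ is a pseudometric on the geodesics issuing from $o$. The class of a geodesic is its *velocity*, and the completion of the space of velocities is the tangent cone $T_o$.

**(F2)** *Euclidean subcones.* For given $x_0,x_1\in X$ there is a dense set of points $o$ with the following property. Some subcone $E\subset T_o$, isometric to a Euclidean space, contains the velocities of geodesics $[0,1]\to X$ from $o$ to $x_0$ and to $x_1$. This combines Plaut's theorem on straight points with the theorem on the linear subspace of $T_o$.

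**(F3)** *Splitting.* Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$. Let $N$ be the space of sequences $(y_k)$ in $X$ with $k|y_k|$ bounded, with distance $\lim_\omega k\,d(y_k,y_k')$, where sequences at distance zero are identified. It is a complete geodesic space of nonnegative curvature, and $\gamma\mapsto(\gamma(1/k))$ induces an isometric embedding $T_o\subset N$. By Milka's splitting theorem, applied to the coordinate axes of a Euclidean subcone $E\subset T_o$, there is an isometric splitting $N=E\times N'$ in which $E$ is $E\times\{*\}$.

Fix $o$ and a Euclidean subcone $E\subset T_o$, with origin at the apex. We denote its scalar product by $v\cdot w$ and the projection $N\to E$ by $P$.

Let $D\subset E$ be the set of those vectors which are velocities of geodesics $\gamma:[0,1]\to X$ issuing from $o$. For such a vector $v$ put $e(v):=\gamma(1)$. By (F1), $e$ is well defined and $1$-Lipschitz. Clearly $\lambda D\subset D$ for $0\le\lambda\le1$. We put

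$$D^\circ:=\bigcup_{0\le\lambda<1}\lambda D.$$

**Lemma 2** *The set $D$ is closed. Moreover, let $\gamma_k:[0,1]\to X$ be geodesics of bounded lengths issuing from $o$. If $(\gamma_k(1/k))$ represents a point $v\in E$, then $v\in D$ and $\lim_\omega\gamma_k(1)=e(v)$.*

**Proof** Let $\eta_j$ be geodesics with velocities $v_j\in D$, where $v_j\to v$. By (F1), $d(\eta_j(\tau),\eta_l(\tau))\le\tau|v_j-v_l|$. Hence $\eta_j$ converges to a geodesic $\eta$ with $d(\eta_j(\tau),\eta(\tau))\le\tau|v_j-v|$. Its velocity is $v$, so $D$ is closed.

For the second assertion let $\theta>0$. Since $v\in T_o$, some geodesic $\eta:[0,\tau_0]\to X$, with $0<\tau_0\le1$, has velocity at distance less than $\theta$ from $v$. For $\omega$-almost all $k$ we have $k\,d(\gamma_k(1/k),\eta(1/k))<\theta$. By (F1),

$$d(\gamma_k(\tau),\eta(\tau))\le\theta\tau\qquad(1/k\le\tau\le\tau_0).$$

For two such indices $k,l\ge1/\tau_0$, another use of (F1) gives

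$$d(\gamma_k(\tau),\gamma_l(\tau))\le2\theta\tau\qquad(\max\{1/k,1/l\}\le\tau\le1).$$

As $\theta$ is arbitrary and $X$ is complete, $\gamma(\tau):=\lim_\omega\gamma_k(\tau)$ exists in $X$ for each $\tau$. The curve $\gamma$ is a geodesic, and $d(\gamma(\tau),\eta(\tau))\le\theta\tau$ on $[0,\tau_0]$. Its velocity is therefore within $2\theta$ of $v$ for every $\theta>0$. □

For a bounded sequence $\mathbf z=(z_k)$ in $X$ and for $\xi=(y_k)\in N$ put

$$\beta_{\mathbf z}(\xi):=\lim_\omega k\langle z_k,y_k\rangle=\lim_\omega\tfrac k2\big(|z_k|^2-d(z_k,y_k)^2\big).$$

The second expression shows that $\beta_{\mathbf z}$ is well defined and Lipschitz with constant $\lim_\omega|z_k|$. For the constant sequence $z_k=x$ we write $\beta_x$.

**Lemma 3** (a) *Let $v\in E$, and let $\beta:N\to\mathbb R$ be $|v|$-Lipschitz with $\beta(\tau v)=\tau|v|^2$ for $\tau\ge0$. Then $\beta(\xi)\ge v\cdot P\xi$ on $N$. Equality holds if the hypothesis holds for all real $\tau$.*

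(b) *If $v\in D^\circ$ and $x=e(v)$, then $\beta_x(\xi)=v\cdot P\xi$ on $N$.*

**Proof** Both parts are trivial for $v=0$, so let $v\neq0$.

(a) We have $\beta(\xi)\ge\tau|v|^2-|v|\,d(\xi,\tau v)$. In the product $E\times N'$ the right side tends to $v\cdot P\xi$ as $\tau\to+\infty$. For the reverse inequality apply this to $-\beta$ and $-v$.

(b) We recall the usual proof of the first variation formula (cf. Burago, Burago and Ivanov, 2001, Section 4.5), to show that it needs no compactness here. Since $v\in D^\circ$, the geodesic $[o,x]$ with velocity $v$ extends beyond $x$ to a geodesic $[o,\bar x]$. Let $\eta$ be a unit-speed geodesic from $o$ making an angle $\alpha$ with $[o,x]$. Put $y=\eta(\tau)$ and choose geodesics $[y,x]$.

As $\tau\downarrow0$, the comparison angle at $x$ between $y$ and $\bar x$ tends to $\pi$. By (F1), the angle at $x$ between $[x,y]$ and $[x,o]$ tends to $0$, and so $[y,x]$ converges uniformly to $[o,x]$.

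Let $\alpha_\tau$ be the angle at $y$ between $[y,x]$ and the forward part of $\eta$. Angles are suprema of comparison angles, so $\liminf\alpha_\tau\ge\alpha$. Comparison at $o$ and at $y$ gives

$$2\tau|x|\cos\alpha-\tau^2\le|x|^2-d(x,y)^2\le2\tau\,d(x,y)\cos\alpha_\tau+\tau^2.$$

Hence $\langle x,\eta(\tau)\rangle/\tau\to|x|\cos\alpha$.

It follows that $\beta_x(\xi)=\frac12(|v|^2+|\xi|^2-d(v,\xi)^2)$ for every velocity $\xi$, and by continuity for every $\xi\in T_o$. In particular $\beta_x(\tau v)=\tau|v|^2$ for all real $\tau$, and (a) applies. □

## 5. Main results

The next lemma uses the two functions allowed by Lemma 1 at different scales. The first, $F_{1/k}$, locates a point on a segment in the tangent cone. The second carries an inequality at a fixed point of $X$.

**Lemma 4** *In the setting of Section 4, suppose that $\Gamma(X)=0$. Let $v_0,v_1\in D^\circ$ be distinct and put $m:=(v_0+v_1)/2$. Then*

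(a) *$m\in D$;*

(b) *for every $z\in X$ there is $v\in D\cap[v_0,m]$ such that*

$$\langle e(v),z\rangle\le\tfrac12\langle e(v_0),z\rangle+\tfrac12\langle e(v_1),z\rangle.$$

**Proof** Fix $z\in X$ and put $w:=(v_1-v_0)/2$. We use (3) with $x_i:=e(v_i)$ and $R:=\max\{1,|z|\}$. Let $q_k:=-1/k$ for part (a), and $q_k:=\sigma(z)$ for part (b). By (4) and Lemma 1 there are points $z_k$ with

$$F_{1/k}(z_k)<k^{-2},\qquad F_{q_k}(z_k)<k^{-2}.\tag{9}$$

The sequence $\mathbf z=(z_k)$ is bounded by (5).

Let $\xi=(y_k)\in N$. For large $k$ we may test the first inequality in (9) with $y=y_k$. Multiplying by $k$ and using Lemma 3(b), we obtain

$$\beta_{\mathbf z}(\xi)\le m\cdot P\xi+|w\cdot P\xi-1|.\tag{10}$$

Put $\ell:=\lim_\omega|z_k|$ and choose geodesics $\gamma_k:[0,1]\to X$ from $o$ to $z_k$. Then $r(\tau):=(\gamma_k(\tau/k))$, $\tau\ge0$, is a ray of speed $\ell$ in $N$, and $\beta_{\mathbf z}(r(\tau))=\tau\ell^2$. In the product $E\times N'$ this ray has the form $r(\tau)=(\tau v,r'(\tau))$, with $|v|\le\ell$.

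The Lipschitz property and (10) give

$$\tau\ell^2-\tau\ell|v|\le\beta_{\mathbf z}(0,r'(\tau))\le1\qquad(\tau\ge0).$$

Therefore $|v|=\ell$, and the ray lies in $E$. By Lemma 2, $v\in D$ and $\lim_\omega z_k=e(v)$.

Now Lemma 3(a) and (10) yield

$$(v-m)\cdot\xi\le|w\cdot\xi-1|\qquad(\xi\in E).$$

The left side is bounded above on $w^\perp$, so $v=m+sw$ for some real $s$. Taking $\xi=\tau w/|w|^2$, we get $s\tau\le|\tau-1|$ for all real $\tau$. Hence $-1\le s\le0$, that is, $v\in[v_0,m]$.

If $q_k=-1/k$, the second inequality in (9) gives in the same way $s\tau\le|\tau+1|$. Thus $s=0$, which proves (a). If $q_k=\sigma(z)$, testing that inequality with $y=z$ gives $\langle z_k,z\rangle<A(z)+k^{-2}$. Passing to the limit proves (b). □

**Proposition 2** *In the setting of Section 4, suppose that $\Gamma(X)=0$. Then $D$ is convex, and for every $z\in X$ the function $h(v):=\langle e(v),z\rangle$ is convex on $D$.*

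**Proof** Let $v_0,v_1\in D$ be distinct. By Lemma 4(a), $\lambda(v_0+v_1)/2\in D$ for $0<\lambda<1$. Since $D$ is closed, it is convex. Hence $D^\circ$ is convex and dense in $D$.

The function $h$ is continuous, so it suffices to prove convexity on $D^\circ$. Suppose that this fails. By perturbing a chord, we find a segment in $D^\circ$ and a *nonconstant* affine function $l$ on it such that $h<l$ at both ends and $h>l$ somewhere between them.

There are then distinct points $v_0,v_1$ of the segment with $h=l$ at $v_0,v_1$ and $h>l$ between them. Label them so that $l(v_0)>l(v_1)$, and let $m$ be their midpoint. On the whole of $[v_0,m]$ we have

$$h>l(m)=\tfrac12h(v_0)+\tfrac12h(v_1).$$

This contradicts Lemma 4(b). □

**Theorem 2** *For a complete geodesic space $X$ the following are equivalent.*

(i) *Formula (1) holds for all $f,g\in H(\Phi_d)$ and $\varphi\in\Phi_d$.*

(ii) *$X$ has approximate nonnegative cross-curvature.*

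(iii) *The set $H(\Phi_d)$ is convex.*

(iv) *Let $\Lambda$ be any nonempty compact convex subset of a topological vector space, and let $a:\Lambda\times X\to\mathbb R$. If each $a(\cdot,x)$ is concave and upper semicontinuous, and each $a(\lambda,\cdot)$ lies in the convex hull of $H(\Phi_d)$, then for all $\varphi\in\Phi_d$*

$$\sup_{\lambda\in\Lambda}\inf_{x\in X}\big(a(\lambda,x)-\varphi(x)\big)=\inf_{x\in X}\sup_{\lambda\in\Lambda}\big(a(\lambda,x)-\varphi(x)\big).$$

*If $X$ is proper, these conditions are also equivalent to nonnegative cross-curvature.*

**Proof** (i)⇒(ii). By Corollary 1, $X$ has nonnegative curvature, so Section 4 applies. Fix $x_0,x_1$ and $t$, and take $o$ and $E$ as in (F2). Then $x_i=e(v_i)$ for some $v_i\in D$. By Proposition 2, the point $x:=e((1-t)v_0+tv_1)$ satisfies (2) with $\varepsilon=0$. Such base points are dense, so Proposition 1(b) gives (ii).

The equivalence of (ii) and (iii), and the last assertion, are contained in Proposition 1.

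(ii) and (iii)⇒(iv). This is Fan's argument. We may assume $\varphi=\varphi_o$. Put $\tilde a:=a-\varphi_o$, so that $\tilde a(\lambda,\cdot)\in H_o$ by (iii). Let $\alpha>\sup_\lambda\inf_x\tilde a$ be real.

The open sets $\{\lambda:\tilde a(\lambda,x)<\alpha\}$ cover $\Lambda$. Choose a finite subcover, given by $x_1,\dots,x_n$. The convex set

$$\{r\in\mathbb R^n:\ \text{for some }\lambda\in\Lambda,\ r_i\le\tilde a(\lambda,x_i)-\alpha\text{ for all }i\}$$

misses the positive orthant. Separation gives weights $\mu_i\ge0$ with sum $1$ such that $\sum_i\mu_i\tilde a(\lambda,x_i)\le\alpha$ for all $\lambda$.

Iterating (2), for each $\varepsilon>0$ we find $x$ with $\langle x,y\rangle\le\sum_i\mu_i\langle x_i,y\rangle+\varepsilon$ for all $y$. Then $u(x)\le\sum_i\mu_iu(x_i)+\varepsilon$ for all $u\in H_o$, and so $\sup_\lambda\tilde a(\lambda,x)\le\alpha+\varepsilon$.

(iv)⇒(i). Take $\Lambda=[0,1]$ and $a(\lambda,\cdot)=\lambda f+(1-\lambda)g$. □

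## 6. Examples

Hilbert spaces, products of round spheres and the Wasserstein space $\mathcal P_2(\mathbb R^n)$ have nonnegative cross-curvature (Kim and McCann, 2012; Léger, Todeschi and Vialard, 2024). Hence $\Gamma(X)=0$ for these spaces. Our first example shows that nonnegative Alexandrov curvature alone is not sufficient.

**Example 1** *Let $X$ be the flat two-dimensional cone of total angle $\theta\in(0,2\pi)$. Then $\Gamma(X)=0$ if and only if $\theta\le\pi$.*

Develop $X$ onto the sector $W:=\{re^{i\alpha}:r\ge0,\ |\alpha|\le\theta/2\}$, with $o$ on the nonnegative real axis. We identify points with representatives in $W$ and write $\|\cdot\|$ for the Euclidean norm. Then $d(x,o)=\|x-o\|$.

Let $\theta\le\pi$, so that $W$ is convex. For $0\le\arg y\le\theta/2$ we have

$$d(x,y)=\min\{\|x-y\|,\|x-e^{-i\theta}y\|\},$$

and the case of negative argument is symmetric. Thus $\langle\cdot,y\rangle$ is a maximum of two affine functions on $W$. The point $(1-t)x_0+tx_1$ therefore solves (2) with $\varepsilon=0$.

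Let $\theta>\pi$. Take $o=1$, $x_0=e^{i\alpha}$, $x_1=e^{-i\alpha}$ and $t=1/2$, where $\pi/2<\alpha<\theta/2$. For $y$ near $o$ we have $d(x_i,y)=\|x_i-y\|$, and $d(x,y)\le\|x-y\|$ for all $x\in W$. A solution of (2) with $\varepsilon=0$ would satisfy $(x-\cos\alpha)\cdot(y-o)\le0$ for all $y$ near $o$. This forces $x=\cos\alpha\notin W$. As $X$ is proper, Theorem 2 gives $\Gamma(X)>0$.

Bednarczuk and Syga (2014) call a class *jointly convexlike* if for any two members $\psi_1,\psi_2$, any points $x_0,x_1$ and any $t\in[0,1]$ there is $x$ with

$$\max_i\psi_i(x)\le\max_i\big((1-t)\psi_i(x_0)+t\psi_i(x_1)\big).$$

This condition on elementary functions gives no bound on the gap.

**Example 2** *In the hyperbolic plane, $\Phi_d-\varphi$ is jointly convexlike for every $\varphi\in\Phi_d$, but $\Gamma(X)=+\infty$.*

If the angle at $o$ between $x$ and $y$ is at least $\pi/2$, then $\cosh d(x,y)\ge\cosh|x|\cosh|y|$. Hence

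$$d(x,y)\ge|x|+\log\cosh|y|.\tag{11}$$

Let $\psi_i=\langle\cdot,y_i\rangle+c_i$. If $y_1,y_2\ne o$, choose a ray from $o$ making an angle at least $\pi/2$ with both points. By (11), both functions tend to $-\infty$ along it. If some $y_i=o$, then $\psi_i$ is constant and one of $x_0,x_1$ serves as $x$.

Now take $x_0,x_1,z$ at distance $\rho$ from $o$, with $o$ the midpoint of $[x_0,x_1]$ and $[o,z]$ perpendicular to it. By (11), $\Delta\ge\rho^2$ for large $\rho$. Theorem 1 gives $\Gamma(X)\ge2^{-14}\rho^2$ for all large $\rho$.

Joint convexlikeness is insufficient for linear classes as well.

**Example 3** Let $X$ be the circle $s^2+t^2=1$, and let $\Phi$ consist of the restrictions of affine functions. Any two affine functions on the plane are nonincreasing in some common nonzero direction. Moving in that direction from a point of the disc to the circle shows that $\Phi$ is jointly convexlike.

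Put $f=2s+|t|$, $g=0$ and $\varphi=s$. Then $f,g\in H(\Phi)$ and $\operatorname{supp}(f+g)=\operatorname{supp}(f)+\operatorname{supp}(g)$. The maximum of

$$f-\varphi=s+|t|\quad\text{and}\quad g-\varphi=-s$$

is positive on the compact set $X$, so $(f\vee g)^*(\varphi)<0$. Every convex combination of these two functions takes opposite values at $(1,0)$ and $(-1,0)$. Hence the right side of (1) is nonnegative, and (1) fails.

The infimal convolution of two conjugates majorizes the conjugate of the sum. So this example also shows that Theorem 5 of Bednarczuk and Syga (2014) needs a further hypothesis. Its proof does not verify the disjointness of level sets required in their Theorem 2.

## 7. Final remarks

For $f,g\in H(\Phi)$ and $\varphi\in\Phi$ put $\tilde a(\lambda,\cdot):=\lambda f+(1-\lambda)g-\varphi$. Let $\tau_{\mathcal O}$ be the topology generated by the sets $\{\tilde a(\lambda,\cdot)>\alpha\}$. Bednarczuk and Syga (2014, Section 7) asked whether the sets

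$$Z_{\lambda,\alpha}:=\{x\in X:\tilde a(\lambda,x)\le\alpha\},\qquad\lambda\in[0,1],\ \alpha\in\mathbb R,$$

are connected in $\tau_{\mathcal O}$. If they all are, then (1) holds by the theorem of Ricceri (1993), which they quote as Theorem 6.

In general the answer is negative. In Example 3 the set $Z_{1/2,0}$ consists of the two points $(\pm1,0)$, and each of the open sets $\{f>\varphi\}$, $\{g>\varphi\}$ contains a different one of them and not the other. For the quadratic class on a compact geodesic space we have a complete answer.

**Corollary 2** *Let $X$ be a compact geodesic space. The sets $Z_{\lambda,\alpha}$ are connected in $\tau_{\mathcal O}$ for all $f,g\in H(\Phi_d)$, $\varphi\in\Phi_d$, $\lambda$ and $\alpha$ if and only if $X$ has nonnegative cross-curvature.*

**Proof** Necessity follows from Ricceri's theorem and Theorem 2.

For sufficiency, note that $\Phi_d$-convex functions on $X$ are Lipschitz, so $J:=(f-\varphi,g-\varphi)$ is continuous. The set $C:=J(X)+\mathbb R^2_+$ is closed by compactness, and convex by (2) with $\varepsilon=0$. Its coordinatewise minimal points lie in $J(X)$ and form the graph of a continuous convex function on a compact interval, possibly a single point. The part $M$ of this graph in the half-plane $\lambda r_1+(1-\lambda)r_2\le\alpha$ is therefore connected. Moreover, $M\subset J(Z_{\lambda,\alpha})\subset M+\mathbb R^2_+$.

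Every $\tau_{\mathcal O}$-open set has the form $J^{-1}(V)$, where $V\subset\mathbb R^2$ is open and $V+\mathbb R^2_+=V$. Suppose that $J^{-1}(V_1)$ and $J^{-1}(V_2)$ cover $Z_{\lambda,\alpha}$ and are disjoint on it. Then $M$ lies in one of the two sets, say $V_1$. Hence $J(Z_{\lambda,\alpha})\subset V_1$, and $Z_{\lambda,\alpha}$ is connected. □

We do not know whether the exponent $4$ in Theorem 1 is optimal, or whether properness can be dropped from the last assertion of Theorem 2.
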